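\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\YTS}{\hat{Y}_{TS}}
\newcommand{\Vd}{V_{\mathrm{dif}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A training subsample that hides the sampling error:\\
second-phase designs for model-assisted estimation with a single fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A model-assisted estimator whose prediction rule is fitted
once, on a random training subsample, is design-biased. We ask whether
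the bias can be removed without changing the estimator, the learner, or
even the distribution of the training data, so that only the dependence
between sample and subsample is free. We construct a second-phase design
that does this, using the frame covariates alone. For trees and forests
with $H$ leaves per tree, the worst-case relative bias falls from at
least order $\sqrt{H/n}$ under the random split to order $H/n$, up to
logarithms, and no design does better. For a general class of rules, the
minimax bias is governed by the hereditary discrepancy of the class, where
the random split pays its Rademacher complexity. When $H$ grows more
slowly than $\sqrt n$, again up to logarithms, the textbook interval with
raw residuals is asymptotically exact as soon as the population residual
variance stabilizes at a positive level. The fitted rule need not
converge, nothing is refitted, and the training fraction may tend to one.
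We exhibit a population and a least-squares tree for which limiting
coverage is zero under the random split and nominal under the new design.
The results cover unequal-probability Poisson sampling and simple random
sampling.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Model-assisted estimation corrects a census of predictions with a
weighted sum of sample residuals \citep{sarndal1992}. Let $s$ be a sample
from a finite population $U$, with inclusion probabilities $\pi_k$, and
let the rule $\hat m_1$ be fitted on a training subsample $s_1\subset s$,
drawn by a design $q(\cdot\mid s)$. The total $Y=\sum_{k\in U}y_k$ is then
estimated by
\begin{equation}
\label{eq:ts}
\YTS=\sum_{k\in U}\hat m_1(\bx_k)
+\sum_{k\in s}\frac{y_k-\hat m_1(\bx_k)}{\pi_k}.
\end{equation}
This estimator uses one auditable model, every observed response, and the
ordinary design weights. \citet{riano2026} treats $q$ as a second phase of
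sampling and shows how to estimate the variance it contributes. In the
simulations of that paper, the undercoverage that remains is traced to
bias. For cell-mean rules under simple random sampling at both phases,
the same paper identifies this bias exactly: it is a fixed fraction, close
to the training fraction $f_1$, of the bias of the plug-in estimator
computed from $s_1$.

That identity suggests that the bias is settled once the learner and the
distribution of its training data are given. But the two-phase formulation
leaves one more thing to choose. Many designs $q$ give $s_1$ the same
marginal law, and the learner cannot tell them apart.
\citet[Sec.~7]{riano2026} mentions the design of $q$ in connection with
the second-phase variance. We ask a different question: \emph{how much of
the bias is due only to the way in which $s_1$ is coupled to $s$?} For
learners of moderate complexity, the answer is all of it, to first order.

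Three families of earlier methods bear on the problem. The first changes
the estimator. \citet{sanguiao2021} obtain exact unbiasedness by giving
the held-out residuals conditional weights. With one split and a small
sampling fraction this multiplies the variance by about $1/(1-f_1)$, which
they counter by averaging over many fits. Cross-fitting uses one fit per
fold. Its design-based theory \citep{an2026} gives exact unbiasedness
under suitable designs, and normality when the fitted rule converges in
mean square to a fixed rule. Outside survey sampling, \citet{fava2026}
obtains normality of cross-fitted statistics from a locality condition,
with a variance that involves the correlation between folds.

The second family restricts the learner, through conditions on node sizes
and on the convergence of the fitted rule
\citep{mcconville2019,dagdoug2023}. Convergence can fail when candidate
splits are nearly tied, and Section~\ref{sec:example} shows that large
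nodes alone do not then control the bias.

The third family selects balanced subsets. It includes the cube method
\citep{deville2004}, discrepancy-based experimental designs
\citep{harshaw2024} and, closest to our construction, the online thinning
of \citet{dwivedi2019}, which discards a small fraction of a uniform sample
and leaves polylogarithmic discrepancy on boxes. These methods make the
error of the \emph{selected set} small. We leave that error exactly as
large as it is under random splitting, and make it useless for predicting
the error of the \emph{full sample}.

We make three contributions. First, we construct a design $q^*$ under which
$s_1$ has exactly the law it has under the random split, and we bound the
bias of \eqref{eq:ts} in finite samples, simultaneously for all algorithms
with values in a given class. Second, we prove lower bounds that match up
to logarithmic factors, both for trees and for general classes. Third, we
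prove a central limit theorem for \eqref{eq:ts} under $q^*$, studentized by
the textbook variance estimator, that does not require the fitted rule to
converge. To our knowledge, it has not previously been shown that the
choice of split can have any of these effects.

Section~\ref{sec:setup} defines the worst-case bias of a second-phase
design, and Section~\ref{sec:design} constructs $q^*$.
Section~\ref{sec:properties} gives the bias bounds and
Section~\ref{sec:varest} treats intervals. Section~\ref{sec:example} works
out one population, and Section~\ref{sec:discussion} lists the
limitations. All proofs are in the Appendix.

\section{Setup and the worst-case bias of a second-phase design}
\label{sec:setup}

\subsection{Population and designs}

Let $U=\{1,\dots,N\}$ with $N\geq8$. The covariates $\bx_k\in\mathbb R^d$
are known throughout $U$, and the values $y_k$ are fixed. Except in
Section~\ref{sec:srs}, the first phase is Poisson sampling: the indicators
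$I_k=\mathbf 1(k\in s)$ are independent with means $\pi_k$, and
$n=\sum_k\pi_k\geq1$. The \emph{random split} $q_0$ keeps each unit of $s$
for training independently with probability $f_1$.

For $g\in\mathbb R^U$, put
\[
D(g)=\sum_{k\in U}\Bigl(1-\frac{I_k}{\pi_k}\Bigr)g_k .
\]
We identify a rule with its vector of predictions on $U$. Then
$\YTS=\hat Y_\pi+D(\hat m_1)$, where $\hat Y_\pi$ is the Horvitz--Thompson
estimator. The design bias is therefore $E\{D(\hat m_1)\}$, with the
expectation taken over both phases.

\subsection{Prediction algorithms}

An \emph{algorithm} is any map from $s_1$, and possibly an independent
seed, to a rule $\hat m_1$. It may include any tuning or model selection
carried out within $s_1$. We restrict only its range.

A \emph{dictionary} is a finite set $\cG\subset\mathbb R^U$, and
\[
\|m\|_\cG=\min\Bigl\{\sum_{g\in\cG}|b_g|:\ m=\sum_{g\in\cG}b_g\,g\Bigr\}.
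\]
The main example is the dictionary of indicators of axis-parallel boxes. A
tree with $H$ leaves and leaf values in $[-1,1]$ has norm at most $H$, and
so has any average of such trees.

\begin{lemma}
\label{lem:worst}
For any designs at the two phases, the largest value of $|E(\YTS)-Y|$ over
algorithms with $\|\hat m_1\|_\cG\leq H$ is $H\,B(q)$, where
\[
B(q)=E\Bigl[\max_{g\in\cG}\bigl|E\{D(g)\mid s_1\}\bigr|\Bigr].
\]
\end{lemma}

Thus $B(q)$ measures how well the errors of the sample can be predicted
from the training subsample. Under the random split,
\begin{equation}
\label{eq:random}
E(I_k-\pi_k\mid s_1)
=\frac{1-\pi_k}{1-f_1\pi_k}\,\{\mathbf 1(k\in s_1)-f_1\pi_k\}.
\end{equation}
So $B(q_0)$ is the expected maximum over $\cG$ of a sum of independent
centred terms, the design analogue of Rademacher complexity.

A different quantity governs the best design. Let $\gamma$ be the smallest
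number for which there are vectors $\phi_k$ and $w^g$ with
\begin{equation}
\label{eq:factor}
g_k=\ip{w^g}{\phi_k},\qquad |\phi_k|\leq1,\qquad |w^g|\leq\gamma
\qquad(k\in U,\ g\in\cG).
\end{equation}
Here $|\cdot|$ is the Euclidean norm, and the dimension can be taken to be
at most $N$. This is the $\gamma_2$ factorization norm. Up to factors
logarithmic in $|\cG|$, it equals the hereditary discrepancy
\[
\max_{U'\subset U}\ \min_{\epsilon\in\{\pm1\}^{U'}}\ \max_{g\in\cG}
\Bigl|\sum_{k\in U'}\epsilon_kg_k\Bigr|
\]
\citep{nikolov2015}. Our upper bounds hold for any factorization
\eqref{eq:factor}, optimal or not. We write $L=\log N$ and
$\ell=\log(N|\cG|)$.

\subsection{Assumptions}

The bias bound uses only the first condition below. The limit theorems
refer to a sequence of populations with $n\to\infty$, along which $\cG$,
$H$, $f_1$ and the algorithm may all vary.

\medskip
\noindent\textbf{(A1)} \emph{(Design.)} For a constant $\lambda>0$,
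$\lambda n/N\leq\pi_k\leq1-\lambda$ for all $k$. Also $1/2\leq f_1<1$.

\medskip
\noindent\textbf{(A2)} \emph{(Range.)} For a constant $C_y$, $|y_k|\leq C_y$
and $|\hat m_1(\bx_k)|\leq C_y$ for all $k$. Also $\|\hat m_1\|_\cG\leq H$.

\medskip
\noindent\textbf{(A3)} \emph{(Growth.)}
$(1+H\gamma)\,\ell^{3/2}=o\{(1-f_1)\sqrt n\}$.

\medskip
None of these is a stability condition. The letters $c$ and $C$ denote
positive constants that depend at most on $\lambda$ and $C_y$.

\section{The proposed design}
\label{sec:design}

\subsection{Construction}

The random split can be realized by letting each sampled unit leave at
rate one for a time $\tau=\log(1/f_1)$. We perturb these rates with an
auxiliary Gaussian vector, which is in turn driven by the current sampling
error.

Put $\bz_k=\{\lambda n/(N\pi_k)\}\phi_k$, so that $|\bz_k|\leq1$. For a
time $t\in[0,\tau]$ and a set $S\subset U$, define
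\[
o_k=\frac{\pi_ke^{-t}}{1-\pi_ke^{-t}},\qquad
\zeta_k=\begin{cases}1,&k\in S,\\-o_k,&k\notin S,\end{cases}
\qquad \xi_k=(1-\pi_k)\zeta_k .
\]
At $t=0$ and $S=s$ we have $\xi_k=I_k-\pi_k$. Fix a smooth function
$\chi:\mathbb R\to[0,1]$ that equals one on $[-L,L]$, vanishes outside
$[-2L,2L]$, and has $|\chi'|\leq1$. For a vector $\bv$, define
\[
a_k=\ip{\bv}{\bz_k},\qquad \chi_k=\chi(a_k),\qquad
\psi_k=a_k\chi(a_k)-|\bz_k|^2\chi'(a_k).
\]
The cutoff serves only to keep the rates positive; with overwhelming
probability $\chi_k=1$ and $\psi_k=a_k$. Finally, let $\omega=1/(6L)$ and
$\theta_t=t+n^{-1/2}$.

\medskip
\noindent\textbf{The design $q^*$.} Start from $S_0=s$ and an independent
standard normal vector $\bv_0$. Each unit $k\in S_t$ leaves at rate
\begin{equation}
\label{eq:rate}
r_k=1-\omega(1-\pi_k)\psi_k\ \in\ [1/2,\,3/2].
\end{equation}
Meanwhile, with $\mathbf W$ a standard Brownian motion,
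\begin{equation}
\label{eq:sde}
d\bv_t=-\omega\sum_{k\in U}\xi_k\chi_k\bz_k\,dt
-\frac{4}{\theta_t}\bv_t\,dt+\sqrt{\frac{8}{\theta_t}}\,d\mathbf W_t .
\end{equation}
The training subsample is $s_1=S_\tau$.

\medskip
The design does not use the responses, the algorithm, or the bound $H$. One
split therefore serves every study variable of a survey.

\subsection{The law of the training subsample}

Where $S_t$ has too many units, \eqref{eq:sde} lowers $a_k$, and
\eqref{eq:rate} then removes units faster. The noise in $\bv_t$ creates
new imbalances as the old ones are erased. The two effects cancel exactly
in distribution.

\begin{proposition}
\label{prop:law}
Under $q^*$, for every $t$, $S_t$ is a Poisson sample with probabilities
$\pi_ke^{-t}$, and $\bv_t$ is standard normal and independent of $S_t$. In
particular $s_1$, and hence the rule fitted by any algorithm, has the same
distribution under $q^*$ as under $q_0$.
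\end{proposition}

\begin{remark}[Sources of the construction]
Dependent thinnings that turn one Poisson process into another have been
studied for other purposes \citep{angel2011}. Coupling a jump process to a
Gaussian momentum is the principle of discrete Hamiltonian samplers; see
\citet{barboni2026}. Here the process only deletes units, and its law
changes with time. The friction of order $1/t$ and the Lyapunov function
used to analyze it come from the differential equation for Nesterov's
accelerated method \citep{su2016,attouch2018}.
\end{remark}

\section{Design-based properties}
\label{sec:properties}

\subsection{Design bias}

\begin{theorem}
\label{thm:bias}
Under (A1), for every dictionary,
\[
B(q^*)\leq C\,\frac Nn\cdot\frac{\gamma\,\ell^{3/2}}{1-f_1}.
\]
\end{theorem}

The usual standard error is of order $N/\sqrt n$. By
Lemma~\ref{lem:worst}, condition (A3) makes the bias negligible on that
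scale for every algorithm with $\|\hat m_1\|_\cG\leq H$.

\begin{corollary}[Trees and forests]
\label{cor:trees}
Assume (A1), and build $q^*$ from the dictionary of boxes. Suppose the
algorithm returns an average of any number of axis-parallel trees, each
with at most $H$ leaves and leaf values in $[-C_y,C_y]$. Then, whatever the
configuration of the covariates,
\[
|E(\YTS)-Y|\leq C_d\,N\,\frac Hn\cdot\frac{(\log N)^{d+3/2}}{1-f_1},
\]
where $C_d$ depends only on $d$, $\lambda$ and $C_y$.
\end{corollary}

For example, let $d$ be fixed and $\log N=O(\log n)$. The bias is then
$o(N/\sqrt n)$ when $H=n^a$ and $1-f_1=n^{-b}$ with $a+b<1/2$. Withholding a
vanishing fraction of the sample is enough.

\subsection{Lower bounds}

\begin{theorem}
\label{thm:lower}
In (i) and (ii), let $\pi_k\equiv n/N\leq1/2$ and $3\leq H\leq n$, and
suppose that some covariate takes $N$ distinct values. A tree algorithm is
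one that returns a tree with at most $H$ leaves and values in $[-1,1]$.

(i) Under $q_0$, for every $f_1\in[1/2,1)$, some tree algorithm has
absolute bias at least $cN\sqrt{H/n}$.

(ii) Under any $q$ with $E|s_1|\geq n/2$, some tree algorithm has absolute
bias at least $cNH/n$.

(iii) For every dictionary there is a subframe $U'\subset U$ with the
following property. If $U'$ is sampled with $\pi_k\equiv1/2$, then every
$q$ with $E|s_1|\geq E|s|/2$ has $B(q)\geq\gamma/\{24(1+\log N)\}$.
\end{theorem}

By (i), the random split allows a bias of order $\sqrt H$ times
$N/\sqrt n$, which is not negligible even for bounded $H$. By (ii),
Corollary~\ref{cor:trees} is optimal for fixed $f_1$, up to its logarithm.
The boundary for what the choice of split can achieve is therefore
$H\approx\sqrt n$.

Theorem~\ref{thm:bias} also applies on subframes. In the setting of (iii),
the worst case over subframes of $\min_qB(q)$ thus lies between
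$c\gamma/\ell$ and $C\gamma\ell^{3/2}$. Up to logarithms, it is the
hereditary discrepancy of the dictionary.

\section{Variance estimation and intervals}
\label{sec:varest}

\subsection{The textbook variance estimator}

Let $\Vd(m)$ be the variance of the difference estimator
$\hat Y_\pi+D(m)$ with a fixed rule $m$, and let $\hat V_1$ be its usual
estimator, computed from raw residuals:
\[
\Vd(m)=\sum_{k\in U}\frac{1-\pi_k}{\pi_k}\{y_k-m(\bx_k)\}^2,\qquad
\hat V_1=\sum_{k\in s}\frac{1-\pi_k}{\pi_k^2}\{y_k-\hat m_1(\bx_k)\}^2 .
\]

\begin{theorem}
\label{thm:clt}
Assume (A1)--(A3), and draw $s_1$ by $q^*$.

(a) $\hat V_1=\Vd(\hat m_1)+o_p(N^2/n)$.

(b) If $\Vd(\hat m_1)/\bar V\to1$ in probability for constants $\bar V$
with $\liminf n\bar V/N^2>0$, then
\[
(\YTS-Y)/\hat V_1^{1/2}\longrightarrow N(0,1)\quad\text{in distribution.}
\]

(c) If only $N^2/\{n\Vd(\hat m_1)\}=O_p(1)$, then for every
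$\alpha\in(0,1)$,
\[
\limsup\Pr\bigl[\,|\YTS-Y|>\{2\log(1/\alpha)\,\hat V_1\}^{1/2}\bigr]
\leq\alpha .
\]

(d) If $N^{-1}\sum_{k\in U}\{\hat m_1(\bx_k)-m(\bx_k)\}^2\to0$ in
probability, at any rate, for deterministic rules $m$ bounded by $C_y$,
then $\YTS=\hat Y_\pi+D(m)+o_p(N/\sqrt n)$.
\end{theorem}

Part (d) is the oracle equivalence usually obtained by cross-fitting, here
obtained from one fit. Part (b) asks much less of the learner. The tree may
change completely from one sample to the next, provided that its residual
variance settles down. No leave-one-out correction is made and no
second-phase term is added.

Part (c) drops that proviso as well. Replacing $1.96$ by $2.45$ gives
limiting coverage of at least $95\%$ for every algorithm in the class whose
residual variance does not vanish.

\subsection{Fixed sample sizes}
\label{sec:srs}

A simple random sample contains, with high probability, a Poisson sample of
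almost the same size. The design can be applied to that sample.

\begin{proposition}
\label{prop:srs}
Let the first phase be $\mathrm{SRSWOR}(n)$ with $n\leq N/2$. Let
$n_1=f_1n$ be an integer, with $1/2\leq f_1\leq1-4L/\sqrt n$. There is a
second-phase design of fixed size $n_1$, not using the responses, under
which the law of $s_1$ is within total variation distance $2e^{-cL^2}$ of
$\mathrm{SRSWOR}(n_1)$ from $U$, and for which
Theorems~\ref{thm:bias} and~\ref{thm:clt} hold. In the latter, $\Vd$ and
$\hat V_1$ are $N^2(1/n-1/N)$ times the variance of the residuals over $U$
and over $s$, respectively.
\end{proposition}

\section{A worked population}
\label{sec:example}

The algorithm behind Theorem~\ref{thm:lower}(i) is adversarial, but least
squares can produce a bias of the same order. Let $U$ consist of $G$ regions
of equal size. In each region, two binary covariates $(x_1,x_2)$ take the
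values $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$ in the proportions $4:2:2:1$. The
study variable is $y=x_1+x_2$.

In each region the algorithm makes the single split, on $x_1$ or on $x_2$,
that minimizes the training sum of squares, and it predicts the training
cell means. Ties are broken at random. If a covariate pattern is missing
from the training data of a region, it predicts zero there. The result is a
tree with at most $2G$ leaves in three covariates.

\begin{proposition}
\label{prop:example}
Let $\pi_k\equiv n/N\leq1/2$ and $\log N=O(\log n)$. Fix $f_1\in[1/2,1)$,
and let $G\to\infty$ with $G\leq n^a$ for some $a<1/2$.

(a) Under $q_0$, $E(\YTS)-Y\leq-cN\sqrt{G/n}$ for large $n$, while
$V(\YTS)=O(N^2/n)$. Every interval centred at $\YTS$ with half-width
$O_p(N/\sqrt n)$ has coverage tending to zero.

(b) Under $q^*$ built from boxes, the coverage of
$\YTS\pm z_{1-\alpha/2}\hat V_1^{1/2}$ tends to $1-\alpha$.
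\end{proposition}

Part (a) includes the normal interval based on the true variance, and the
interval that adds the replication estimator of \citet{riano2026} to
$\hat V_1$. The leaves hold of order $n/G\gg\sqrt n$ units, so the failure
is not caused by small nodes. The tree splits on whichever covariate is more
over-represented in $s_1$, and under $q_0$ that covariate also tends to be
over-represented in $s$. Under $q^*$ the fitted tree has exactly the same
distribution, but the second tendency is asymptotically removed.

\section{Discussion}
\label{sec:discussion}

The first-order bias of the single-fit estimator is not determined by the
learner and the law of its training data. For rules of moderate complexity
it comes from the random split, which lets the learner see the errors of
the sample. A split that hides those errors costs nothing in predictive
accuracy, and it supports the usual interval without any refitting.

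The results have four limitations. First, they stop near $H=\sqrt n$, as
Theorem~\ref{thm:lower}(ii) shows they must. Beyond that point one has to
restrict the learner or change the estimator; the unbiasedness of
cross-fitting has no such limit. Second, the logarithmic factor in
Corollary~\ref{cor:trees} makes the bound uninformative at ordinary sample
sizes, and we report no simulations. Third, $q^*$ is defined in continuous
time, and we have not analyzed the error of discretizing it. Fourth,
clustered first phases, and fixed-size first phases with unequal
probabilities, are not covered.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and
$\|\cdot\|$ for the operator norm. A dot denotes $d/dt$.

\medskip
\noindent\textbf{(P1)} \emph{(Independent sums.)} Let $X$ be a sum of
independent centred variables bounded by $b$, with variance $V$.
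Bernstein's inequality gives $\|X\|_p\leq C(\sqrt{pV}+pb)$ for $p\geq2$. If
$b\leq1$ and $V\geq1/8$, then $EX^4\leq3V^2+V\leq11V^2$, and H\"older's
inequality gives $E|X|\geq\sqrt{V/11}$. For any variables $X_1,\dots,X_J$,
$\|\max_j|X_j|\|_p\leq J^{1/p}\max_j\|X_j\|_p$.

\medskip
\noindent\textbf{(P2)} \emph{(Matrix Bernstein inequality;
\citealp[Theorem~6.1.1]{tropp2015}.)} For independent centred symmetric
$J\times J$ matrices with $\|X_k\|\leq b$,
\[
E\Bigl\|\sum_kX_k\Bigr\|\leq
\Bigl\{2\Bigl\|\sum_kEX_k^2\Bigr\|\log(2J)\Bigr\}^{1/2}+\frac b3\log(2J).
\]

\medskip
\noindent\textbf{(P3)} \emph{(Centred indicators.)} Let $p_t$ be the Poisson
design with probabilities $\pi_ke^{-t}$. Under $p_t$ the $\zeta_k$ are
independent and centred, with variances $o_k$. Hence $\xi_k$ has variance
$\sigma_k=(1-\pi_k)^2o_k$. Direct calculation gives
\begin{gather*}
\dot o_k=-o_k(1+o_k),\qquad
1+o_k\leq\frac1{1-\pi_k}\leq\frac1\lambda,\qquad
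1-\zeta_k=(1+o_k)\mathbf 1(k\notin S),\\
|\xi_k|\leq1,\qquad \sigma_k\leq\sigma_k(0)=\pi_k(1-\pi_k),\qquad
\sigma_ko_k\leq1,\qquad \partial_t\log p_t(S)=-\sum_k\zeta_k .
\end{gather*}

\medskip
\noindent\textbf{(P4)} \emph{(The cutoff.)} We have
$|\psi_k|\leq\min(2|a_k|,3L)$ and
$|a_k-\psi_k|\leq2|a_k|\mathbf 1(|a_k|>L)$. If $\bv$ is standard normal,
each $a_k$ is centred normal with variance at most one. Then
$A=\max_k|a_k|$ satisfies $\|A\|_p\leq e\sqrt p$ for $p\geq L$, by (P1).

\subsection{Proof of Lemma~\ref{lem:worst}}

Put $\nu_k=E(1-I_k/\pi_k\mid s_1)$. Conditioning on $s_1$ and the seed
shows that the bias is $E\ip{\nu}{\hat m_1}$. Now
$|\ip{\nu}{\hat m_1}|\leq H\max_g|\ip{\nu}{g}|$. Equality in the bound on
the bias is attained by $\hat m_1=\pm Hg$, with a maximizing $g$ and the
sign of $\ip{\nu}{g}$. \qed

\subsection{Time reversal and proof of Proposition~\ref{prop:law}}

Let $\rho_t$ be the product of $p_t$ and the standard normal law. Define
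the \emph{reversed process} as follows. It starts at time $\tau$ with law
$\rho_\tau$ and runs as $t$ decreases to zero. Each absent unit enters at
rate $o_kr_k$. Per unit of elapsed time, $\bv$ has drift
$\omega\mathbf b-4\bv/\theta_t$, where $\mathbf b=\sum_k\xi_k\chi_k\bz_k$,
and it has the diffusion coefficient of \eqref{eq:sde}.

\begin{lemma}
\label{lem:reverse}
The original and the reversed process both have law $\rho_t$ at each time
$t$. They have the same joint law at times $0$ and $\tau$.
\end{lemma}

\begin{proof}
Let $\mathcal L_t$ and $\mathcal L_t^*$ be the two generators. Let
$\Phi,\Psi$ be bounded functions of $(S,\bv)$ that are smooth in $\bv$ with
bounded derivatives. We evaluate
$\int(\Psi\mathcal L_t\Phi-\Phi\mathcal L_t^*\Psi)\,d\rho_t$ in three parts.

The Ornstein--Uhlenbeck part is common to both generators and is symmetric
under the normal law. It contributes zero.

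In the jump part, the identity $p_t(S\cup\{k\})=o_kp_t(S)$ for $k\notin S$
cancels the terms in which $\Phi$ and $\Psi$ are evaluated at different
sets. What remains is the integral of $\Phi\Psi$ times
\[
\sum_{k\notin S}o_kr_k-\sum_{k\in S}r_k=-\sum_k\zeta_kr_k
=\partial_t\log p_t+\omega\sum_k\xi_k\psi_k .
\]

For the remaining drift, Gaussian integration by parts gives
\[
-\omega\int\ip{\mathbf b}{\nabla(\Phi\Psi)}\,d\rho_t
=-\omega\int\Phi\Psi\,\{\ip{\bv}{\mathbf b}-\operatorname{div}\mathbf b\}\,d\rho_t
=-\omega\int\Phi\Psi\sum_k\xi_k\psi_k\,d\rho_t .
\]
Adding the three parts,
\begin{equation}
\label{eq:duality}
\int(\Psi\mathcal L_t\Phi-\Phi\mathcal L_t^*\Psi)\,d\rho_t
=\int\Phi\Psi\,\partial_t\log p_t\,d\rho_t .
\end{equation}

Fix $t_1<t_2$. Let $\Phi_t$ be the expectation of $\Phi$ at time $t_2$,
given the state at time $t$, under the original dynamics. Let $\Psi_t$ be
the expectation of $\Psi$ at time $t_1$, given the state at time $t$, under
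the reversed dynamics. Both are again smooth with bounded derivatives,
because the noise is additive, the rates are bounded, and the drifts and
rates have bounded derivatives of every order. They satisfy
$\dot\Phi_t=-\mathcal L_t\Phi_t$ and $\dot\Psi_t=\mathcal L_t^*\Psi_t$. By
\eqref{eq:duality}, $\int\Phi_t\Psi_t\,d\rho_t$ is constant on $[t_1,t_2]$,
so
\[
\int\Phi_{t_1}\Psi\,d\rho_{t_1}=\int\Phi\,\Psi_{t_2}\,d\rho_{t_2}.
\]
Taking $\Psi=1$, and then $\Phi=1$, gives the marginal laws. Taking
$(t_1,t_2)=(0,\tau)$ gives the joint law.
\end{proof}

This proves Proposition~\ref{prop:law}. Theorems~\ref{thm:bias}
and~\ref{thm:clt} depend only on the joint law of $(s,s_1)$, so we prove
them with the reversed process. Let $\mathcal F$ be the $\sigma$-field
generated by its starting state $(s_1,\bv_\tau)$ and the seed of the
algorithm.

\subsection{A martingale representation}

Given $h(0)\in\mathbb R^U$, solve on $[0,\tau]$ the linear system
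\begin{equation}
\label{eq:ode}
\dot h_k=\omega\ip{\beta}{\bz_k},\qquad
\dot\beta=-\omega\sum_k\sigma_kh_k\bz_k-\frac4{\theta_t}\beta,\qquad
\beta(0)=0 .
\end{equation}
Put
\[
F_t=\sum_kh_k\xi_k+\ip{\beta}{\bv_t},\qquad
\cE_t=\sum_k\sigma_kh_k^2+|\beta|^2 .
\]
Then $F_0=\sum_k(I_k-\pi_k)h_k(0)$. For deterministic $h(0)$, $\cE_t$ is the
variance of $F_t$. By \eqref{eq:ode},
\begin{equation}
\label{eq:energy}
-\dot\cE_t=\sum_k|\dot\sigma_k|h_k^2+8|\beta|^2/\theta_t\geq0 .
\end{equation}

\begin{lemma}
\label{lem:mart}
For bounded $\mathcal F$-measurable $h(0)$,
\[
F_t=F_\tau+\int_t^\tau R_{t'}\,dt'+M_t ,
\]
where $M_t$ is a martingale as $t$ decreases, $M_\tau=0$, and
$R_t=R_t'+R_t''$ with
\[
R_t'=\omega\sum_k\sigma_kh_k\psi_k\zeta_k,\qquad
R_t''=\omega\sum_k\sigma_kh_k(a_k-\psi_k)
-\omega\sum_k\xi_k(1-\chi_k)\ip{\beta}{\bz_k}.
\]
The jumps of $M$ are at most $\max_k|h_k|$ in absolute value, and its
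predictable quadratic variation grows at rate
\[
Q_t=\sum_k|\dot\sigma_k|h_k^2\,r_k(1-\zeta_k)+8|\beta|^2/\theta_t .
\]
Moreover $|R_t''|\leq\omega\cE_t^{1/2}K_t$, where $K_t$ does not depend on
$h(0)$ and $EK_t^2\leq C/N$.
\end{lemma}

\begin{proof}
All drifts are per unit of elapsed reversed time. While $k$ is absent,
$\zeta_k$ moves with velocity $-o_k(1+o_k)$, and it jumps by $1+o_k$ at rate
$o_kr_k$. By (P3), $\xi_k$ therefore has drift
\[
(1-\pi_k)o_k(1-\zeta_k)(r_k-1)=-\omega\sigma_k\psi_k(1-\zeta_k).
\]
Its jump is $(1-\pi_k)(1+o_k)\leq1$, and its quadratic variation rate is
$|\dot\sigma_k|r_k(1-\zeta_k)$. The drift of $F_t$ is
\[
-\sum_k\dot h_k\xi_k-\ip{\dot\beta}{\bv}
-\omega\sum_k\sigma_kh_k\psi_k(1-\zeta_k)
+\ip{\beta}{\omega\mathbf b-4\bv/\theta_t}.
\]
Substituting \eqref{eq:ode} turns this into $R_t$. The statements on the
jumps and on $Q_t$ follow because no two units enter at the same time.

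The bound on $R_t''$ is the Cauchy--Schwarz inequality, with
\[
K_t^2=\sum_k\sigma_k(a_k-\psi_k)^2
+\Bigl|\sum_k\xi_k(1-\chi_k)\bz_k\Bigr|^2 .
\]
By Lemma~\ref{lem:reverse}, (P3) and (P4),
\[
EK_t^2\leq n\max_kE\{(4a_k^2+1)\mathbf 1(|a_k|>L)\}
\leq CNLe^{-L^2/2}\leq C/N. \qedhere
\]
\end{proof}

The next lemma shows that, for statistics in the span of the features,
little variance is left at time $\tau$. Its bounds do not depend on the
spectrum of the features.

\begin{lemma}
\label{lem:decay}
If $h_k(0)=\ip{w}{\bz_k}$, then $h_k(t)=\ip{w_t}{\bz_k}$, with
\[
|w_t|\leq2|w|,\qquad
\cE_\tau^{1/2}\leq\frac{30L|w|}{1-f_1},\qquad
\int_0^\tau\omega\cE_t^{1/2}\,dt\leq2L^{1/2}|w| .
\]
\end{lemma}

\begin{proof}
Let $w_0=w$ and $\dot w_t=\omega\beta$, and put
$\Sigma_t=\sum_k\sigma_k\bz_k\bz_k^\top$. Then $\dot\Sigma_t\preceq0$ and
$\|\Sigma_0\|\leq n$. System \eqref{eq:ode} becomes
\[
\ddot w_t+\frac4{\theta_t}\dot w_t+\omega^2\Sigma_tw_t=0 .
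\]
Define
\[
\Lambda_t=\tfrac12\omega^2\theta_t^2\,w_t^\top\Sigma_tw_t
+\tfrac12|2w_t+\theta_t\dot w_t|^2+|w_t|^2 .
\]
The derivative of $2w_t+\theta_t\dot w_t$ is
$-\dot w_t-\omega^2\theta_t\Sigma_tw_t$. Hence
\[
\dot\Lambda_t=-\omega^2\theta_t\,w_t^\top\Sigma_tw_t-\theta_t|\dot w_t|^2
+\tfrac12\omega^2\theta_t^2\,w_t^\top\dot\Sigma_tw_t
\leq-\omega^2\theta_t\cE_t .
\]
Since $\theta_0^2=1/n$, we have $\Lambda_0\leq4|w|^2$. This gives the first
bound.

The last two terms of $\Lambda_t$ sum to
$3|w_t+\theta_t\dot w_t/3|^2+\theta_t^2|\dot w_t|^2/6$, so
$\Lambda_t\geq\omega^2\theta_t^2\cE_t/6$. As
$\theta_\tau\geq\tau\geq1-f_1$, this gives the second bound.

Finally, $\int_0^\tau\omega^2\theta_t\cE_t\,dt\leq4|w|^2$ and
$\int_0^\tau dt/\theta_t\leq\log(1+\sqrt n)\leq L$. The third bound follows
by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias} and Corollary~\ref{cor:trees}}

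For $g\in\cG$ take $h_k(0)=\ip{w^g}{\bz_k}$, so that
$F_0=-(\lambda n/N)D(g)$. Write $P^g=F_\tau+\int_0^\tau R_t\,dt$. By
Lemma~\ref{lem:mart}, $E(F_0\mid s_1)=E(P^g\mid s_1)$. It therefore
suffices to prove
\begin{equation}
\label{eq:key}
E\max_{g\in\cG}|P^g|\leq C\gamma\ell^{3/2}/(1-f_1).
\end{equation}

The variable $F_\tau$ is a centred normal variable plus an independent sum
of independent centred terms bounded by $2\gamma$. By (P1) and
Lemma~\ref{lem:decay},
\[
\|F_\tau\|_\ell\leq C(\sqrt{\ell\cE_\tau}+\ell\gamma)
\leq C\gamma\ell^{3/2}/(1-f_1).
\]

Given $\bv_t$, the summands of $R_t'$ are independent and centred, by
Lemma~\ref{lem:reverse}. By (P3) and (P4) they are bounded by $\gamma$, and
their total variance is at most $4\omega^2A^2\cE_t$. So (P1) and (P4) give
$\|R_t'\|_\ell\leq C\ell(\omega\cE_t^{1/2}+\gamma)$. By Minkowski's
inequality and Lemma~\ref{lem:decay},
\[
\Bigl\|\int_0^\tau R_t'\,dt\Bigr\|_\ell\leq C\gamma\ell^{3/2}.
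\]
For these two terms, the maximum over $\cG$ costs a factor
$|\cG|^{1/\ell}\leq e$.

Lastly, $\cE_t\leq\cE_0\leq n\gamma^2$ for every $g$. Thus
$E\max_g|R_t''|\leq\gamma\sqrt n\,EK_t\leq C\gamma$. This proves
\eqref{eq:key} and the theorem.

For the corollary, replace each covariate value by its rank among the
distinct values of that covariate. There are at most $N^{2d}$ distinct
nonempty boxes on the frame. Let $J=\lceil\log_2N\rceil+1$. Each rank lies
in $J$ dyadic intervals, and each interval of ranks is a disjoint union of
at most $2J$ of them. Let $\phi_k$ be $J^{-d/2}$ times the indicator vector
of the dyadic boxes that contain unit $k$. Let $w^g$ be $J^{d/2}$ times the
indicator vector of the dyadic pieces of the box $g$. Then
\eqref{eq:factor} holds with $\gamma\leq(\sqrt2J)^d$, and
$\ell\leq(2d+1)L$. Since $\|\hat m_1\|_\cG\leq HC_y$, the corollary follows
from Lemma~\ref{lem:worst}. \qed

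\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{(i)} Cut the covariate with distinct values into $H$ intervals, each
holding at least $N/(2H)$ units. Let $X_j$ be the centred training count of
interval $j$. Its variance is at least $n/(8H)\geq1/8$. Predict
$-\operatorname{sign}(X_j)$ on that interval. By \eqref{eq:random} and
(P1), the bias is at least
$\{N/(2n)\}\sum_jE|X_j|\geq cN\sqrt{H/n}$.

\emph{(ii)} Let $j=\lfloor(H-1)/2\rfloor$. Predict one on $\min(j,|s_1|)$
training units and zero elsewhere. This needs at most $2j+1$ leaves. Those
units belong to $s$, so $D(\hat m_1)=-(N/n-1)\min(j,|s_1|)$. Since
$E|s_1|\geq n/2$ and $E|s_1|^2\leq n^2+n$, the Paley--Zygmund inequality
gives $\Pr(|s_1|\geq n/4)\geq c$. The claim follows.

\emph{(iii)} We choose the subframe by the method of \citet{nikolov2015},
which rests on two facts. Let $\mathbf G$ be the matrix with rows
$g\in\cG$.

First, there are nonnegative diagonal matrices $\mathbf P,\mathbf Q$ of
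trace one such that the singular values $\mu_1\geq\mu_2\geq\cdots$ of
$\mathbf P^{1/2}\mathbf G\mathbf Q^{1/2}$ sum to $\gamma$
(\citealp{lee2008}; \citealp[Theorem~15]{nikolov2015}).

Second, let $T$ be any matrix with $N$ columns, and let $i$ be a positive
integer with
$i\leq\|T\mathbf Q^{1/2}\|_{\mathrm{HS}}^2/(4\|T\mathbf Q^{1/2}\|^2)$. Then
some $i$ columns of $T$ form a matrix whose least singular value is at
least $\|T\mathbf Q^{1/2}\|_{\mathrm{HS}}/2$. This is the weighted
restricted invertibility theorem \citep[Theorem~5]{nikolov2015}.

Assume $\gamma>0$. At most $N$ singular values are nonzero, so
$j\mu_j\geq\gamma/(1+L)$ for some $j$. Choose a contraction $\Pi$ such that,
with $T=\Pi\mathbf P^{1/2}\mathbf G$, the matrix $T\mathbf Q^{1/2}$ has
exactly $j$ nonzero singular values, all equal to $\mu_j$. If $j\geq4$, let
$U'$ index the $\lfloor j/4\rfloor$ columns given by the second fact. If
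$j<4$, let it index one column of squared norm at least $j\mu_j^2$. In both
cases $|U'|\geq j/8$, and every $\nu$ supported on $U'$ satisfies
\[
\max_g|\ip{g}{\nu}|\geq|T\nu|\geq\tfrac12\sqrt j\,\mu_j|\nu|
\geq\frac{j\mu_j}{6}\cdot\frac{|\nu|}{|U'|^{1/2}} .
\]
Take $\nu_k=E(1-2I_k\mid s_1)$ for $k\in U'$. It equals $-1$ on $s_1$, so
$|\nu|/|U'|^{1/2}\geq|s_1|/|U'|$. The last ratio has mean at least $1/4$.
\qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Take $h_k(0)=\{\lambda n/(N\pi_k)\}\{y_k-\hat m_1(\bx_k)\}$, which is
$\mathcal F$-measurable. Then
\[
F_0=\frac{\lambda n}{N}(\YTS-Y),\qquad
\cE_0=\Bigl(\frac{\lambda n}{N}\Bigr)^2\Vd(\hat m_1).
\]
By linearity $h=h^y-h^m$, where superscripts mark the solutions that come
from $y$ and from $\hat m_1$. The first solution is deterministic. The
second is covered by Lemma~\ref{lem:decay}, with $|w|\leq H\gamma$. By (A2)
and \eqref{eq:energy}, each of $\cE_t$, $\cE_t^y$, $\cE_t^m$ is at most
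$Cn$. Hence, by \eqref{eq:ode} and Lemma~\ref{lem:decay},
\begin{equation}
\label{eq:small}
|h_k^y(t)|\leq C(1+\omega\sqrt n)=o(\sqrt n),\qquad
|h_k^m(t)|\leq2H\gamma=o(\sqrt n).
\end{equation}

\emph{Step 1: the remainders.} Since $\|\hat m_1\|_\cG\leq H$,
\eqref{eq:key} and (A3) give
\[
\Bigl|F_\tau^m+\int_0^\tau R_t^m\,dt\Bigr|\leq H\max_g|P^g|=o_p(\sqrt n).
\]
For the solution that comes from $y$, $R_t'$ has variance at most
$4\omega^2\cE_t^y$. Together with the bound on $R_t''$, this gives
$E|R_t^y|\leq C\omega\sqrt n=o(\sqrt n)$. Also $\cE_\tau^m=o(n)$ by
Lemma~\ref{lem:decay}. Therefore
\begin{equation}
\label{eq:split}
F_0=F_\tau^y+M_0+o_p(\sqrt n),\qquad \cE_\tau=\cE_\tau^y+o(n).
\end{equation}

\emph{Step 2: a uniform law of large numbers.} We claim that, uniformly in
$t$ and in deterministic weights $|b_k|\leq C$,
\begin{equation}
\label{eq:lln}
E\Bigl|\sum_kb_k\xi_kh_k^2\Bigr|=o(n).
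\end{equation}
Let $\Gamma=\Sigma_t+L^2I$, and put
\[
\tilde\bz_k=(h_k^y/\sqrt n,\ \Gamma^{-1/2}\bz_k),\qquad
\tilde w=(\sqrt n,\ -\Gamma^{1/2}w_t).
\]
Then $h_k=\ip{\tilde w}{\tilde\bz_k}$ and
$|\tilde w|^2\leq n+\cE_t^m+4L^2H^2\gamma^2=O(n)$. The vectors
$\tilde\bz_k$ are deterministic, and by \eqref{eq:small} they satisfy
$|\tilde\bz_k|^2\leq\eta:=C(n^{-1}+L^{-2})$. The positive semidefinite
matrix $\sum_k\sigma_k\tilde\bz_k\tilde\bz_k^\top$ has bounded norm,
because its two diagonal blocks do. By (P2),
\[
E\Bigl\|\sum_kb_k\xi_k\tilde\bz_k\tilde\bz_k^\top\Bigr\|
\leq C(\sqrt{\eta L}+\eta L)\longrightarrow0 .
\]
This proves \eqref{eq:lln}. Taking $t=0$ and $b_k=1-\pi_k$ gives part (a).

\emph{Step 3: the martingale is conditionally normal.} By
\eqref{eq:energy} and Lemma~\ref{lem:mart},
\[
Q_t+\dot\cE_t=-\sum_k|\dot\sigma_k|\zeta_kh_k^2
+\sum_k|\dot\sigma_k|h_k^2(r_k-1)(1-\zeta_k).
\]
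The first sum has the form \eqref{eq:lln}. The second is at most
$C\omega A\cE_t$ in absolute value, and this has mean $O(nL^{-1/2})$ by
(P4). Thus
\[
E\int_0^\tau|Q_t+\dot\cE_t|\,dt=o(n),\qquad
E\int_0^\tau Q_t\,dt=O(n).
\]
Fix $u\in\mathbb R$ and consider the bounded process
\[
X_t=\exp\{\mathrm iuM_t/\sqrt n+u^2(\cE_t-\cE_\tau)/(2n)\},\qquad X_\tau=1 .
\]
By It\^o's formula, the modulus of its drift is at most a constant,
depending on $u$, times
\[
n^{-1}|Q_t+\dot\cE_t|+n^{-3/2}Q_t\max_k|h_k| .
\]
With \eqref{eq:small}, this shows that $E(X_0\mid\mathcal F)\to1$ in $L^1$.
Since $\cE_0$ and $\cE_\tau$ are $\mathcal F$-measurable,
\begin{equation}
\label{eq:cf}
E(e^{\mathrm iuM_0/\sqrt n}\mid\mathcal F)
-e^{-u^2(\cE_0-\cE_\tau)/(2n)}\longrightarrow0\quad\text{in }L^1 .
\end{equation}

\emph{Step 4: the limit.} Every subsequence has a further subsequence along
which $\cE_\tau^y/n\to\kappa^2$, for some constant $\kappa\geq0$, and the
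$\mathcal F$-measurable pair $(F_\tau^y/\sqrt n,\cE_0/n)$ converges in law.
By \eqref{eq:small} and Lindeberg's theorem, the limit can be written
$(\kappa Z_1,\Xi)$ with $Z_1$ standard normal. Since $\cE_0\geq\cE_\tau$,
we have $\Xi\geq\kappa^2$. By \eqref{eq:split} and \eqref{eq:cf},
\[
(F_0/\sqrt n,\ \cE_0/n)\longrightarrow
\bigl(\kappa Z_1+\sqrt{\Xi-\kappa^2}\,Z_2,\ \Xi\bigr)
\]
in law, where $Z_2$ is standard normal and independent of $(Z_1,\Xi)$.

In (b) and (c), $\Xi>0$ almost surely. By (a), the studentized error
converges to $\varrho Z_1+(1-\varrho^2)^{1/2}Z_2$, with
$\varrho=\kappa/\sqrt\Xi$. In (b), $\varrho$ is constant, so this limit is
standard normal. In (c), its square is at most $Z_1^2+Z_2^2$, which is at
least $2\log(1/\alpha)$ with probability $\alpha$.

For (d), repeat the argument with $m$ in place of $y$. This is legitimate
because no relation between $y$ and the algorithm was used. Now
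$\cE_0\leq(\lambda n/N)\sum_k\{m(\bx_k)-\hat m_1(\bx_k)\}^2=o_p(n)$. So
$\Xi=\kappa=0$, and $D(\hat m_1-m)=o_p(N/\sqrt n)$. \qed

\subsection{Proof of Proposition~\ref{prop:srs}}

\emph{The design.} Let $\delta=L/\sqrt n$. Order $U$ uniformly at random,
subject to $s$ coming first. Let $s'$ consist of the first $n'$ units,
where $n'$ is an independent binomial variable with parameters $N$ and
$(1-\delta)n/N$. Then $s'$ is an equal-probability Poisson sample.

Apply $q^*$ to $s'$ with training fraction $f'=(f_1+\delta)/(1-\delta)$,
which satisfies $1-f'\geq(1-f_1)/2$. Use the dictionary centred at its
population means, with the factorization $(\phi_k-\bar\phi)/2$ and $2w^g$.
Call the result $s_1'$. Delete or add uniformly chosen units until $n_1$
remain. By Proposition~\ref{prop:law} and symmetry, the resulting set
$s_1''$ is exactly $\mathrm{SRSWOR}(n_1)$.

On the event $\Omega=\{n'\leq n,\ |s_1'|\geq n_1\}$ we have
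$s_1''\subset s$, and we set $s_1=s_1''$. Otherwise we draw $s_1$ at random
from $s$. Bernstein's inequality gives $\Pr(\Omega^c)\leq2e^{-cL^2}$.

\emph{The transfer.} For algorithms with $\|\hat m_1\|_\cG\leq1$, the event
$\Omega^c$ contributes at most $CN^2\gamma e^{-cL^2}\leq C\gamma$ to any
bias considered below. It does not affect limits in law. We may therefore
fit the rule on $s_1''$, which makes it a randomized algorithm applied to
$s_1'$.

Let $e\in\mathbb R^U$ sum to zero and be determined by $(s',\hat m_1)$.
Given that pair, and when $n'\leq n$, the set $s\setminus s'$ is a simple
random sample from $U\setminus s'$. So $\sum_{s\setminus s'}e_k$ has
conditional mean
\begin{equation}
\label{eq:gap}
-\frac{n-n'}{N-n'}\sum_{k\in s'}e_k
\end{equation}
and conditional variance at most $(n-n')\max_ke_k^2$. Here $N-n'\geq n$ and
$E(n-n')^2\leq2nL^2$.

For the bias, let $e$ be the centred rule, so that
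$D(\hat m_1)=-(N/n)\sum_se_k$. Then
$|\sum_{s'}e_k|\leq\gamma|\sum_{s'}(\phi_k-\bar\phi)|$, whose second moment
is at most $4n\gamma^2$. So \eqref{eq:gap} has absolute mean at most
$C\gamma L$. Theorem~\ref{thm:bias} bounds $|E\sum_{s'}e_k|$ by
$C\gamma\ell^{3/2}/(1-f_1)$. Lemma~\ref{lem:worst} now gives the bound on
$B$.

For Theorem~\ref{thm:clt}, let $e$ be the centred residual, taken from $m$
in part (d). The proof of that theorem gives $\sum_{s'}e_k=O_p(\sqrt n)$,
and (A3) gives $\delta\to0$. Hence
$\sum_se_k=\sum_{s'}e_k+o_p(\sqrt n)$ and
$\sum_se_k^2=\sum_{s'}e_k^2+o_p(n)$. All four conclusions therefore pass
from $s'$ to $s$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Let $\eta=(G/n)^{1/2}\log n$. Let $\Omega$ be the event that the training
counts of all $4G$ region--pattern combinations are within a factor
$1\pm\eta$ of their means. By Chernoff's bound and
Proposition~\ref{prop:law}, $\Pr(\Omega)\to1$ under both designs.

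In one region, let $\hat p_j$ and $\hat v_j=\hat p_j(1-\hat p_j)$ be the
training mean and variance of $x_j$, and let $\hat v_{12}$ be the training
covariance. Splitting on $x_j$ lowers the mean squared error by
$(\hat v_j+\hat v_{12})^2/\hat v_j$. The first gain minus the second is
\[
(\hat v_1-\hat v_2)\{1-\hat v_{12}^2/(\hat v_1\hat v_2)\}.
\]
On $\Omega$, for large $n$, the second factor is positive and both
$\hat p_j$ are below $1/2$. So the tree splits on the covariate with the
larger training count. Its prediction is that covariate plus $1/3+O(\eta)$.

Let $X_r$ be the training total of $x_1-x_2$ in region $r$, and let
$\epsilon_r$ be its sign, with ties broken as in the algorithm. We have
shown that $\hat m_1=m^*+O(\eta)$ uniformly on $\Omega$, where in region $r$
\[
m^*=\tfrac13+\tfrac12(x_1+x_2)+\tfrac12\epsilon_r(x_1-x_2).
\]

\emph{(a)} Each $X_r$ is centred, with variance of order $n/G$. By
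\eqref{eq:random} and (P1), with $\pi=n/N$,
\[
E\{D(m^*)\}=-\frac{1-\pi}{2\pi(1-f_1\pi)}\sum_{r=1}^GE|X_r|
\leq-cN\sqrt{G/n}.
\]
Let $T$ be the sum of $|D(g)|$ over the indicators $g$ of the $4G$
combinations. Each term has second moment at most $N^2/(nG)$, so
$\|T\|_2\leq4N\sqrt{G/n}$. Both rules are bounded and constant on each
combination. Hence
\[
E|D(\hat m_1-m^*)|\leq C\{\eta+\Pr(\Omega^c)^{1/2}\}\|T\|_2
=o(N\sqrt{G/n}),
\]
which proves the bias bound.

Under $q_0$ the regions contribute independent terms to $\YTS-Y$, each with
second moment $O\{N^2/(nG)\}$. Thus $V(\YTS)=O(N^2/n)$, and Chebyshev's
inequality gives the statement on coverage.

\emph{(b)} Whatever the signs $\epsilon_r$, the population mean of
$(y-m^*)^2$ is $2/9$. So $\Vd(\hat m_1)=N(1/\pi-1)\{2/9+o_p(1)\}$.
Conditions (A1)--(A3) hold with $H=4G$ and the dictionary of boxes in three
covariates. Theorem~\ref{thm:clt}(b) applies. \qed

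\end{document}
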